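# A Short Proof of Consistency for Probabilistic Feature Based Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A feature based grammar becomes a statistical language model when its parse trees are given a Gibbs distribution (Abney [1]). The parameters of such a model have to be learned from a corpus. Ordinary maximum likelihood is impractical for this, because the normalizing constant is a sum over infinitely many trees. Chi [5, Chapter 6] proposed two schemes that use only the parses of the observed sentences. One is of maximum-likelihood type. The other is a pseudo-likelihood in the sense of Besag [2], and was applied to parsing by Johnson et al. [7]. The main result of Chi's chapter is that the schemes are consistent when the relevant entropy is finite (Propositions 18 and 19 there).

Chi's proof uses a truncation to show that the fitted and the empirical distributions have the same limiting log-likelihood. It then extracts a subsequential limit of the fitted distributions, which may have lost mass, and identifies the limit by the equality case of Gibbs' inequality. The pseudo-likelihood scheme takes a further argument.

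Three classical methods lead to results of this kind. The closest goes back to Rao [9], who treated multinomial distributions with infinitely many cells; for a recent use see Greenshtein and Ritov [6]. It shows that the empirical distribution approaches the true one in relative entropy, transfers this to the fitted distribution, and converts relative entropy into a distance by an inequality such as Pinsker's. The second method rests on compactness (Wald [12], Kiefer and Wolfowitz [8]), and has been streamlined by Chafaï and Concordet [3] and by Chen [4]. The third bounds the Hellinger distance by an empirical process and applies a uniform law of large numbers (van de Geer [11]).

In this article we obtain consistency by summing one pointwise inequality. The sum bounds the error of the estimate by a quantity that does not involve the estimate, and this quantity tends to zero by the ordinary law of large numbers. We use no compactness, no limit of the empirical entropy, neither Gibbs' nor Pinsker's inequality, and no uniform law. The only facts taken for granted are $\log t\le t-1$, the strong law of large numbers, and dominated convergence for series.

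Two of the ingredients are borrowed. Passing from a logarithm to a square root is standard in the Hellinger method [11], and the limit at the end of §2 is taken as in Scheffé [10]. Our contribution is to join them by splitting the empirical distribution into the part lying under the true distribution and the excess. We have not seen the resulting inequality elsewhere.

In §2 we introduce the models and prove the inequality. In §3 and §4 we substitute the two schemes into it, which gives Chi's Propositions 18 and 19 under their original hypotheses. We also derive the convergence of the parameters, stated without proof as Corollaries 5 and 6 in [5].

## 2 Gibbs Distributions and a Likelihood Inequality

Let $\Omega$ be the countable set of parse trees of a grammar. Write $Y(\omega)$ for the sentence that a tree $\omega$ yields, and $\mathcal Y$ for the set of all yields. As in [5], every sentence has finitely many parses. Fix a feature vector $f:\Omega\to\mathbf R^N$. We consider two families of distributions. The first, used in §3, is

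$$P_\lambda(\omega)=\frac{e^{\lambda\cdot f(\omega)}}{Z(\lambda)},\qquad Z(\lambda)=\sum_{\omega\in\Omega}e^{\lambda\cdot f(\omega)},\tag{1}$$

defined whenever $Z(\lambda)<\infty$. The second, used in §4, is

$$P_\lambda(\omega)=\pi(Y(\omega))\,P_\lambda(\omega\mid Y(\omega)),\qquad P_\lambda(\omega\mid Y(\omega))=\frac{e^{\lambda\cdot f(\omega)}}{\sum_{Y(\omega')=Y(\omega)}e^{\lambda\cdot f(\omega')}},\tag{2}$$

where $\pi$ is a fixed, possibly unknown, distribution on $\mathcal Y$. For any distribution $P$ on $\Omega$, we write $P(y)$ for the total probability of the parses of $y$.

The following proposition serves for both families. Sums without an index run over $X$.

**Proposition 1.** Let $p$ be a strictly positive probability distribution on a countable set $X$, and let $g:X\to[0,\infty)$ satisfy $\sum pg<\infty$. Let $x_1,x_2,\dots$ be i.i.d. samples from $p$, and put

$$I_n(x)=\frac{|\{i\le n:\ x_i=x\}|}{n},\qquad m_n=\min(I_n,p),\qquad \delta_n=\sum (I_n-m_n)(2+g).$$

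Then every probability distribution $q$ on $X$ with $q\le e^gp$ satisfies

$$\sum\left(\sqrt q-\sqrt p\right)^2\ \le\ \delta_n+\frac1n\sum_{i=1}^n\log\frac{p(x_i)}{q(x_i)},\tag{3}$$

and $\delta_n\to0$ with probability 1.

**Proof.** We may assume $q(x_i)>0$ for all $i\le n$, since otherwise the right hand side of (3) is $+\infty$. At each of these points, $2+\log(q/p)$ has two upper bounds. It is at most $2\sqrt{q/p}$, by $\log t\le t-1$ with $t=\sqrt{q/p}$, and it is at most $2+g$, by assumption. Apply the first bound to the weight $m_n$ and the second to the remaining weight $I_n-m_n$. Since $m_n\le p$,

$$I_n\left(2+\log\frac qp\right)\ \le\ 2\sqrt{pq}+(I_n-m_n)(2+g).$$

The right hand side is non-negative on all of $X$, so summing over the observed points gives

$$2+\frac1n\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)}\ \le\ 2\sum\sqrt{pq}+\delta_n .$$

This is (3), because $\sum(\sqrt q-\sqrt p)^2=2-2\sum\sqrt{pq}$.

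By the strong law of large numbers, with probability 1, $\sum I_n(2+g)\to\sum p(2+g)<\infty$ and $I_n(x)\to p(x)$ for every $x\in X$. On this event $m_n\to p$ pointwise and $0\le m_n\le p$, so $\sum m_n(2+g)$ has the same limit, by dominated convergence. The difference of the two sums is $\delta_n$. □

**Remark.** For each sample, (3) holds for all admissible $q$ at once. Therefore $q$ may be chosen after seeing the data.

## 3 Consistency of Maximum-Likelihood (ML) Type Estimation

Let $\omega_1,\omega_2,\dots$ be i.i.d. samples from the distribution $P_{\lambda_0}$ in (1), and let $y_i=Y(\omega_i)$. Denote by $\Omega_n$ the finite set of all parses of $y_1,\dots,y_n$. For every $\lambda\in\mathbf R^N$, define a distribution on $\Omega$ by

$$P_{\lambda,n}(\omega)=\frac{e^{\lambda\cdot f(\omega)}}{\sum_{\omega'\in\Omega_n}e^{\lambda\cdot f(\omega')}}\quad\text{if }\omega\in\Omega_n,\qquad P_{\lambda,n}(\omega)=0\quad\text{otherwise.}$$

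Given observations $x_1,\dots,x_n$, the ML type scheme maximizes

$$L_n(\lambda)=\frac1n\sum_{i=1}^n\log P_{\lambda,n}(x_i).$$

The observations are of two kinds.

**Case One:** The trees are observed. Here $X=\Omega$, $x_i=\omega_i$, and $\hat\lambda_n$ maximizes $L_n$ over $|\lambda|\le n$. This is the estimate (6.9) of [5].

**Case Two:** Only the sentences are observed. Here $X=\mathcal Y$, $x_i=y_i$, and $\hat\lambda_n$ maximizes $L_n$ over $|\lambda|<n$. This is the estimate (6.11) of [5].

All we need of the estimates is that, for some $\epsilon_n\to0$ and all large $n$,

$$L_n(\hat\lambda_n)\ge L_n(\lambda_0)-\epsilon_n.\tag{4}$$

In both cases a maximizer satisfies (4) with $\epsilon_n=0$ once $n>|\lambda_0|$. If the supremum is not attained, any point coming within $1/n$ of it will do. Such points exist because $L_n\le0$.

**Proposition 2** (Chi [5], Proposition 18)**.** Suppose $\hat\lambda_n$ satisfies (4), and let $P_n=P_{\hat\lambda_n,n}$.

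(a) In Case One, if $-\sum_{\omega}P_{\lambda_0}(\omega)\log P_{\lambda_0}(\omega)<\infty$, then with probability 1, $P_n(\omega)\to P_{\lambda_0}(\omega)$ for all $\omega\in\Omega$.

(b) In Case Two, if $-\sum_{y}P_{\lambda_0}(y)\log P_{\lambda_0}(y)<\infty$, then with probability 1, $P_n(y)\to P_{\lambda_0}(y)$ for all $y\in\mathcal Y$.

**Proof.** In either case, regard $p=P_{\lambda_0}$ and $q=P_n$ as distributions on $X$, and take $g=-\log p$. Then $\sum pg$ is the entropy assumed to be finite, and $q\le1=e^gp$. Since $P_{\lambda_0,n}(x_i)=p(x_i)/P_{\lambda_0}(\Omega_n)\ge p(x_i)$, for large $n$ we have

$$\frac1n\sum_{i=1}^n\log\frac{p(x_i)}{q(x_i)}\le L_n(\lambda_0)-L_n(\hat\lambda_n)\le\epsilon_n.$$

By Proposition 1, $\sum\big(\sqrt{P_n}-\sqrt{P_{\lambda_0}}\big)^2\le\delta_n+\epsilon_n\to0$ with probability 1. □

**Corollary 1.** Under the assumptions of Proposition 2(a), suppose no $\lambda\ne\lambda_0$ has $P_\lambda=P_{\lambda_0}$. Then $\hat\lambda_n\to\lambda_0$ with probability 1.

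**Proof.** Work on the event where $P_n\to P_{\lambda_0}$. Any two trees $\omega,\omega'$ belong to $\Omega_n$ for large $n$, and

$$\hat\lambda_n\cdot\big(f(\omega)-f(\omega')\big)=\log\frac{P_n(\omega)}{P_n(\omega')}\ \longrightarrow\ \log\frac{P_{\lambda_0}(\omega)}{P_{\lambda_0}(\omega')}=\lambda_0\cdot\big(f(\omega)-f(\omega')\big).\tag{5}$$

The differences $f(\omega)-f(\omega')$ span $\mathbf R^N$. Otherwise some $v\neq0$ would make $v\cdot f$ constant, and then $P_{\lambda_0+v}=P_{\lambda_0}$. Now apply (5) to a basis chosen among the differences. □

## 4 Consistency of Pseudo-Likelihood (PL) Type Estimation

Now let $\omega_1,\omega_2,\dots$ be i.i.d. samples from the distribution $P_{\lambda_0}$ in (2), and again let $y_i=Y(\omega_i)$. Conditioning on a sentence $y$ presupposes $\pi(y)>0$, so we discard the sentences of probability zero together with their parses. The PL type estimate, (6.16) of [5], maximizes

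$$PL_n(\lambda)=\frac1n\sum_{i=1}^n\log P_\lambda(\omega_i\mid y_i)$$

over $\mathbf R^N$. As before, we only need

$$PL_n(\hat\lambda_n)\ge PL_n(\lambda_0)-\epsilon_n\tag{6}$$

for some $\epsilon_n\to0$ and all large $n$. This holds for a maximizer, and for any point coming within $1/n$ of the supremum. The entropy of $\pi$ is allowed to be infinite.

**Proposition 3** (Chi [5], Proposition 19)**.** Suppose $\hat\lambda_n$ satisfies (6), and let $P_n=P_{\hat\lambda_n}$. If

$$-\sum_{y\in\mathcal Y}\pi(y)\sum_{Y(\omega)=y}P_{\lambda_0}(\omega\mid y)\log P_{\lambda_0}(\omega\mid y)<\infty,\tag{7}$$

then with probability 1, $P_n(\omega\mid y)\to P_{\lambda_0}(\omega\mid y)$ for every sentence $y$ and every parse $\omega$ of $y$.

**Proof.** Take $X=\Omega$, $p=P_{\lambda_0}$, $q=P_n$ and $g(\omega)=-\log P_{\lambda_0}(\omega\mid Y(\omega))$. Then $\sum pg$ is the quantity in (7). Because $\pi$ cancels in the ratio,

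$$\frac{q(\omega)}{p(\omega)}=\frac{P_n(\omega\mid Y(\omega))}{P_{\lambda_0}(\omega\mid Y(\omega))}\le e^{g(\omega)},$$

and the last term of (3) equals $PL_n(\lambda_0)-PL_n(\hat\lambda_n)$, which is at most $\epsilon_n$ for large $n$. By Proposition 1, with probability 1, $P_n(\omega)\to P_{\lambda_0}(\omega)$ for all $\omega$. Dividing by $\pi(Y(\omega))$ gives the result. □

**Corollary 2.** Under the assumptions of Proposition 3, suppose every $\lambda\ne\lambda_0$ has $P_\lambda(\omega\mid y)\ne P_{\lambda_0}(\omega\mid y)$ for some sentence $y$ and some parse $\omega$ of $y$. Then $\hat\lambda_n\to\lambda_0$ with probability 1.

**Proof.** With probability 1, (5) holds for all pairs $\omega,\omega'$ with the same yield. The differences $f(\omega)-f(\omega')$ of such pairs span $\mathbf R^N$, since adding to $\lambda_0$ a vector orthogonal to all of them changes no conditional probability. Apply (5) to a basis chosen among them. □
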